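# Functional Bandits without Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a functional bandit, the aim is to find the arm whose reward distribution maximises a known functional. The standard method estimates the functional of each arm and discards the arms with low estimates. We ask whether this method loses anything, and we determine its worst-case loss. Suppose that the functional takes values in $[0,1]$, that the best of $K$ arms leads by at least $d$, and that $\tau$ samples suffice to test an arm against a given threshold with tolerance $d/2$. We give an algorithm that finds the best arm with probability $1-\delta$ in
$$O\big(\tau\,(K\log(1/\delta)+\log K\,\log\log(1/d))\big)$$
pulls, and we prove that this is optimal in all four parameters. In contrast, there are problems solvable in $O(K)$ pulls on which elimination by *any* real-valued statistic of an arm's own rewards needs $\Omega(K\log\log(1/d))$ pulls. For entropy on a countable alphabet the loss is unlimited: on a suitable class, the optimal error decays exponentially, while every such elimination rule is, in the worst case and at every budget, no better than a blind guess.

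## 1 Introduction

A functional bandit has $K$ arms, each producing independent rewards from an unknown distribution. The learner has $T$ pulls in which to find the arm that maximises a known functional $G$, such as a risk measure or the entropy. Tran-Thanh and Yu (2014) introduced this problem together with the Batch Elimination algorithm, which repeatedly estimates $G$ for every remaining arm and removes the arms with the lowest estimates. Their guarantee assumes a *Q-efficient* estimator, meaning one whose two error tails after $n$ samples are bounded by a function $Q(n,x)$.

The learner, however, is never asked for the value of $G$. This suggests a question: **if the best arm can be found cheaply, can it always be found cheaply by estimating and eliminating?** One might expect so, particularly if the estimate may be replaced by any real-valued score designed for the purpose.

We show that the answer is no, and we identify what should replace estimation. Our contributions are as follows, where $d$ is a known lower bound on the gap between the two best arms.

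1. **Tests suffice.** We propose Pooled Elimination, which uses only threshold tests. At constant confidence and constant testing cost, it needs $O(K+\log K\log\log(1/d))$ pulls (Theorem 3). Both terms are unavoidable (Theorem 4), and threshold tests are necessary (Proposition 5).
2. **Scores are suboptimal.** Under the same conditions, the worst-case cost of elimination by per-arm scores is $\Theta(K\log\log(1/d))$ (Proposition 6 and Corollary 11). The lower bound holds for all scores and all elimination schedules, on a class where $O(K)$ pulls suffice.
3. **The separation occurs for standard functionals.** On suitable classes of distributions, it holds for the mean, the value-at-risk and the entropy. For entropy on a countable alphabet, no finite budget closes it (Theorem 13).

Proofs that are not given in the text appear in the appendix.

## 2 Related work

Elimination algorithms for the mean include Median Elimination (Even-Dar et al., 2002), Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013). We borrow their round structure, and Lemma 2 is the usual Markov-inequality argument for halving. Bandits with other particular functionals have been studied for risk measures (Yu and Nikolova, 2013; Agrawal et al., 2021) and for entropy (Weinberger and Yemini, 2022).

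Donoho and Liu (1991) construct estimators of functionals by bisection over threshold tests, and Juditsky and Nemirovski (2018) develop this method further. Combining bisection with elimination gives the best generic bound that we know how to obtain from earlier tools (Proposition 6). For linear functionals on convex classes, under regularity conditions, two-point testing determines the estimation risk up to universal constants (Polyanskiy and Wu, 2019). Our examples show that in general the overhead of bisection is real.

The closest bandit algorithm is that of Chen and Li (2015). Our pool of randomly chosen arms follows their fraction test. They also reduce a per-arm $\log\log(1/d)$ cost, but theirs arises from not knowing the gap (Farrell, 1964). Here the gap is known.

Our examples use knock-out tournaments, as in Feige et al. (1994). The duel in these tournaments is a version of the prioritised pairwise comparison used in clinical trials (Finkelstein and Schoenfeld, 1999; Pocock et al., 2012), which is known to be intransitive under censoring (Oakes, 2020). We are not aware of an earlier sample-complexity separation between such comparisons and all per-arm scores.

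## 3 The Functional Bandit Model

Let $\mathcal F$ be a known class of distributions and $G$ a known functional on it. Until Section 6, $G$ takes values in $[0,1]$. Arm $i$ has an unknown distribution $F_i\in\mathcal F$ and value $G_i=G(F_i)$. An instance *has gap $d$* if some arm $i^*$ satisfies $G_{i^*}\ge G_i+d$ for all $i\ne i^*$.

A policy with budget $T$ makes at most $T$ pulls on every run and recommends an arm $i^+(T)$. It may be adaptive and randomised. Its error is $e_r(T)=\mathbb P(i^+(T)\neq i^*)$. Throughout, $K\ge2$, $d\le1/16$ and $\delta\le1/8$. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants.

**Definition 1 (Testable functional).** $G$ is *$(\tau,\varepsilon)$-testable* if, for every $t\ge0$, there is a randomised test on $\tau$ samples from $F\in\mathcal F$ that passes with probability at most $1/4$ when $G(F)\le t$, and at least $3/4$ when $G(F)\ge t+\varepsilon$.

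An estimator that is Q-efficient over $\mathcal F$, with $Q(\tau,\varepsilon/2)\le1/4$, provides such tests: compare it with $t+\varepsilon/2$.

Next we describe the algorithms whose limits we study.

**Definition 2 (Score and elimination policies).** A *score policy* fixes real-valued functions $s_{i,k}$ of the first $k$ rewards of arm $i$, and a finite symmetric set $\mathcal C\subset\mathbb R$ of offsets containing $0$. The functions may depend on the policy's coins. The policy learns about the rewards only by comparing available scores $s_{i,k}$ and $s_{i',k'}+a$, with $i\ne i'$ and $a\in\mathcal C$. It is otherwise arbitrary.

An *elimination policy* is a score policy that works in rounds fixed in advance. In each round it pulls all remaining arms equally often and removes a prescribed number of those with the lowest current scores. Ties are broken by priorities independent of the rewards. The last remaining arm is recommended.

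Batch Elimination, with any estimators and any schedule, is an elimination policy. The offsets allow score policies to include confidence-bound algorithms with data-independent radii.

### 3.1 The Pooled Elimination Algorithm

Suppose that $G$ is $(\tau,\varepsilon)$-testable with $0<\varepsilon<d$. Put
$$\eta=d-\varepsilon,\qquad m=\lceil1/\eta\rceil,\qquad t_k=k\eta\quad(0\le k\le m).$$
Let $\psi_k$ be the majority vote of $41$ independent runs of the test at $t_k$. By Hoeffding's inequality, both of its error probabilities are at most $0.01$. A *block* consists of $41\tau$ rewards from one arm, together with the coins of the tests. Every $\psi_k$ can be evaluated on the same block. Let $p_i(k)$ be the probability that a block from arm $i$ passes $\psi_k$.

By *bisection* we mean the following procedure. Start with $(u,v)=(-1,m)$. While $v-u>1$, query $k=\lfloor(u+v)/2\rfloor$, and set $u=k$ if the answer is "up" and $v=k$ if it is "down". Return $v$. This makes at most $R=\lceil\log(m+1)\rceil$ queries.

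The parameters of the algorithm are
$$L=\lceil\log_{8/7}K\rceil,\quad N=2R+\lceil\varepsilon/\eta\rceil,\quad M=\Big\lceil50\ln\frac{4LN}{\delta}\Big\rceil,\quad b_l=\Big\lceil2500\ln\frac{2^{l+2}}{\delta}\Big\rceil .$$

> **Algorithm 1: Pooled Elimination**
>
> Set $S_1=\{1,\dots,K\}$. For $l=1,2,\dots$, while $|S_l|>1$:
>
> 1. Form a pool of $M$ blocks, each from an independently and uniformly chosen arm of $S_l$. Let $\hat p(k)$ be the fraction of the pool that passes $\psi_k$.
> 2. Run bisection, answering "up" at $k$ exactly when $\hat p(k)>0.62$. Call the output $k_l$.
> 3. Draw $b_l$ fresh blocks from each arm of $S_l$, and count how many pass $\psi_{k_l}$.
> 4. Remove the $\lceil|S_l|/8\rceil$ arms with the lowest counts to obtain $S_{l+1}$.
>
> Output the remaining arm.

Since $|S_{l+1}|\le\frac78|S_l|$, there are at most $L$ rounds. The essential difference from Batch Elimination is that the statistic used to rank the arms is chosen from their pooled rewards. The algorithm therefore pays for bisection once per round instead of once per arm.

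## 4 Performance Analysis

We first show that the pool selects a useful test. Some care is needed, because the queries are adaptive and the $p_i(k)$ need not be monotone in $k$. A union bound over all thresholds would cost $\log m$ instead of $\log\log m$.

**Lemma 1 (Pooled threshold).** *Consider an instance with gap $d$ and a round with $i^*\in S_l$. With conditional probability at least $1-2Ne^{-M/50}$, we have $p_{i^*}(k_l)\ge0.99$, and $p_i(k_l)\le0.96$ for at least $|S_l|/4$ arms $i\in S_l$.*

**Lemma 2 (Losing the best arm).** *Give each arm of a set $S\ni i^*$ a random score. Let $W\subseteq S\setminus\{i^*\}$ be a fixed set with $|W|\ge|S|/4$. Suppose that each arm of $W$ scores at least as high as $i^*$ with probability at most $\alpha$. Then removing the $\lceil|S|/8\rceil$ lowest arms removes $i^*$ with probability at most $2\alpha$.*

These lemmas give our upper bound.

**Theorem 3 (Main upper bound).** *Let $G$ be $(\tau,\varepsilon)$-testable with $0<\varepsilon<d$. On every instance with gap $d$, Pooled Elimination has error at most $\delta$ and makes at most*
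$$C\tau\Big(K\log\frac1\delta+\log K\Big(\log\log\frac1d+\log\frac{d}{d-\varepsilon}\Big)\Big)$$
*pulls. For $\varepsilon=d/2$, this is $O\big(\tau(K\log\frac1\delta+\log K\log\log\frac1d)\big)$.*

*Proof.* The probability that the conclusion of Lemma 1 fails in some round that begins with $i^*$ present is at most $2LNe^{-M/50}\le\delta/2$.

Condition on the conclusion holding in round $l$, and let $W$ be the set of arms of $S_l$ with $p_i(k_l)\le0.96$. For $i\in W$, the count of arm $i$ minus that of $i^*$ is a sum of $b_l$ independent variables in $[-1,1]$, each with mean at most $-0.03$. By Hoeffding's inequality, it is nonnegative with probability at most $e^{-b_l/2500}$. By Lemma 2, the best arm is then removed with probability at most $\delta/2^{l+1}$. Summing over $l$ proves the error bound.

The number of pulls is at most
$$41\tau\Big(LM+K\sum_{l\ge1}(7/8)^{l-1}b_l\Big)=O\big(\tau(K\log(1/\delta)+\log K\log N)\big),$$
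where we used $L\log(2L)=O(K)$. Finally, $N=O(\log(1/d)+d/\eta)$. ∎

In particular, take $\varepsilon=d/2$ and $T\ge C\tau(K+\log K\log\log(1/d))$. A suitable choice of $\delta$ gives
$$e_r(T)\le\exp\big(-cT/(\tau K)\big).$$
Neither term of the budget can be improved.

**Theorem 4 (Matching lower bound).** *For all $K,d,\delta$ and every integer $\tau\ge1$, there are a finite class $\mathcal F$ and a functional $G:\mathcal F\to[0,1]$, $(\tau,\varepsilon)$-testable for every $\varepsilon>0$, such that every policy with error at most $\delta$ on all instances with gap $d$ has*
$$T\ge c\tau\Big(K\log\frac1\delta+\log K\,\log\log\frac1d\Big).$$

Testability is also necessary, for each individual functional. This follows from a standard simulation argument.

**Proposition 5 (Tests are necessary).** *Let $\mathcal F$ be dominated by a $\sigma$-finite measure. If some policy with budget $T$ has error at most $1/8$ on all instances with gap $d$, then $G$ is $(45\lceil8T/K\rceil,d)$-testable.*

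Thus, once $K/\log K\ge\log\log(1/d)$, the optimal budget per arm at constant confidence (rounded up) lies, up to constant factors, between the testing costs at tolerances $d$ and $d/2$.

For comparison, we record what is obtained by first turning the tests into an estimator.

**Proposition 6 (The estimation route).** *If $G$ is $(\tau,d/2)$-testable, then some elimination policy has error at most $\delta$ on all instances with gap $d$ and budget at most $C\tau K\big(\log\frac1\delta+\log\log\frac1d\big)$.*

Theorem 3 replaces the coefficient $K$ of $\log\log(1/d)$ by $\log K$. The next section shows that no choice of estimator or schedule achieves the same.

## 5 Lexicographic Functionals

For $z\in\{0,1\}^h$, let $P_z$ be the distribution obtained by independently replacing each coordinate of $z$ by "?" with probability $\rho$. A coordinate is *seen* in a collection of rewards if at least one of them leaves it unerased. Put
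$$g(\theta)=\sum_{j=1}^h2^{-j}\theta_j,\qquad\theta\in\{0,1\}^h.$$
We use two functionals on the class $\{P_z\}$.

- The *plain* functional is $G(P_\theta)=g(\theta)$. Here an arm has $h$ binary attributes in order of priority, and each observation has missing entries.
- The *Gray* functional is $G(P_{z(\theta)})=g(\theta)$, where $z(\theta)_j=\theta_{j-1}\oplus\theta_j$ and $\theta_0=0$. Equivalently, $\theta_j=z_1\oplus\dots\oplus z_j$.

In both cases, distinct values differ by at least $2^{-h}$.

**Lemma 7 (Testing is cheap).** *If $\rho^\tau\le1/4$, both functionals are $(\tau,\varepsilon)$-testable for every $\varepsilon>0$.*

Estimation is more expensive. An estimate with error below $2^{-h-1}$ determines $z$. For uniform $z$, recovery from $n$ samples succeeds with probability at most $(1-\rho^n/2)^h$, since the unseen coordinates must be guessed. For fixed $\rho$, estimation therefore needs $\Omega(\log h)$ samples.

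### 5.1 Duels versus Scores

In this subsection we use the plain functional with $\rho=1/2$.

**Proposition 8 (Duels).** *For every $h$, a unique best arm can be found with error at most $\delta$ in $CK\log(1/\delta)$ pulls.*

*Proof.* In a duel, pull both arms $n$ times and find the first coordinate that is seen in both and has different values. The arm with a $1$ there wins. If there is no such coordinate, choose arbitrarily. The better of two different arms wins whenever their first differing coordinate is seen in both, which has probability at least $1-2^{1-n}$.

Run a knock-out tournament with $n=\lceil\log(2^{l+1}/\delta)\rceil$ in round $l$. The best arm loses with probability at most $\sum_l\delta2^{-l}=\delta$. At most $2^{2-l}K$ arms play in round $l$, which gives the budget. ∎

Duels can be cyclic, as the observations $(0,?,1)$, $(1,0,?)$ and $(?,1,0)$ show. So no score reproduces them exactly. We need the much stronger fact that no score is a useful substitute.

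Fix real functions $s_1,\dots,s_n$ of $n$ rewards and an integer $D\ge1$. Let $\mathcal A$ be the family of all events that are determined by the position (below, at or above) of each $s_k$ relative to at most $D$ cut points. The cut points may depend on $k$ and on the event. Write $\|P-P'\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-P'(A)|$. Let $P^n_\theta$ be the law of $n$ rewards from $P_\theta$, and let $P^n_{\theta,j}$ be this law conditioned on coordinate $j$ being unseen.

**Lemma 9 (Hiding a digit).** *For every $\theta$,*
$$\frac1h\sum_{j=1}^h\|P^n_\theta-P^n_{\theta,j}\|_{\mathcal A}\le\sqrt{\frac{n2^n\ln(2nDh)}{2h}}+\frac1h .$$

The supremum over cut points is inside the average. This matters because the cut points will come from the competing arms, whose distributions depend on $j$.

For an elimination policy, put $D=1$. For a general score policy, put $D=KT|\mathcal C|$.

**Theorem 10 (Limits of scores).** *For every score policy with budget $T\ge1$ and every integer $n\ge1$, there is an instance with gap $2^{-h}$ on which*
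$$\mathbb P(i^+(T)=i^*)\le\frac{1+\lfloor T/(n+1)\rfloor}{K}+\sqrt{\frac{2n2^n\ln(2nDh)}{h}}+\frac2h .$$

*Proof.* We bound the success probability on a random instance, so we may condition on the policy's coins. Draw all rewards in advance. Let $E_i$ be the event that arm $i$ is pulled more than $n$ times or is recommended. Let $\mathcal A_i$ be the family $\mathcal A$ defined by $s_{i,1},\dots,s_{i,n}$, with unused scores set to zero.

*Given the rewards of the other arms, $E_i$ belongs to $\mathcal A_i$.* For a general score policy, until arm $i$ is pulled for the $(n+1)$-th time, its rewards enter only through comparisons of these scores with the numbers $s_{i',k'}+a$. There are at most $KT|\mathcal C|$ such numbers.

For an elimination policy, consider a modified run in which arm $i$ is protected and every quota is taken from the other arms. This run does not depend on the rewards of arm $i$, and it agrees with the real run until $i$ is removed. Arm $i$ survives a round exactly when it ranks above all the arms removed in that round of the modified run. This restricts its current score to a half-line. The event $E_i$ says that $i$ survives every round ending with at most $n$ pulls per remaining arm. An intersection of upper half-lines is again one, so one cut point per score suffices.

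Now choose $i$, $j$ and $\theta$ independently and uniformly. Let $\theta^0$ and $\theta^1$ be $\theta$ with digit $j$ set to $0$ and to $1$. In the true instance, arm $i$ has law $P_{\theta^1}$ and all other arms have law $P_{\theta^0}$. Success implies $E_i$.

In the null instance, all arms have law $P_{\theta^0}$. At most $1+\lfloor T/(n+1)\rfloor$ of the events $E_1,\dots,E_K$ occur on any run, and the null run is independent of $i$. Hence the null probability of $E_i$ is at most the first term of the bound.

The two instances differ only in arm $i$, and $P^n_{\theta^0,j}=P^n_{\theta^1,j}$. Given $(i,j,\theta)$, their probabilities of $E_i$ therefore differ by at most
$$\|P^n_{\theta^1}-P^n_{\theta^0}\|_{\mathcal A_i}\le\|P^n_{\theta^0}-P^n_{\theta^0,j}\|_{\mathcal A_i}+\|P^n_{\theta^1}-P^n_{\theta^1,j}\|_{\mathcal A_i}.$$
The pair $\{\theta^0,\theta^1\}$ consists of $\theta$ and of $\theta$ with digit $j$ flipped. Each of these is uniform and independent of $(i,j)$. So the expectation of the right-hand side is at most twice the bound in Lemma 9. Some instance in the support does no better than the average. ∎

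**Corollary 11 (The price of estimation).** *Let $h$ exceed an absolute constant and let $d=2^{-h}$. For every $K$, an elimination policy with error at most $1/8$ on all instances with gap $d$ has*
$$T\ge\tfrac16K\log\log(1/d).$$
*The same holds for every score policy with $KT|\mathcal C|\le\exp(h^{1/4})$.*

*Proof.* Take $n=\lfloor\frac12\log h\rfloor$. The last two terms in Theorem 10 tend to zero uniformly as $h\to\infty$. Hence $T/(n+1)\ge(7/8-o(1))K-1\ge(3/8-o(1))K$. ∎

On this class, then, the best elimination policy is more expensive than the best policy by a factor of order $\log\log(1/d)$.

The argument also gives the leading constant when $K$ is large and $\delta$ is small. For fixed $\delta$, take $n=\lfloor(1-\beta)\log h\rfloor$ and let $\beta\to0$ slowly. Elimination policies then need
$$T\ge(1-\delta-1/K-o(1))\,K\log h .$$
Conversely, $\lceil\log(h/\delta)\rceil$ pulls per arm suffice, with unseen digits scored as $0$, because the best arm is then seen completely with probability at least $1-\delta$. Elimination by scores thus costs essentially as much as learning each arm's entire distribution.

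### 5.2 When Duels Are Also Expensive

For the Gray functional, a duel can still locate the first coordinate at which two arms differ. To tell which arm is better, however, it needs the parity of their whole common prefix. Seeing that prefix takes order $\log h$ pulls, and these may come from any arms that share it. A threshold test avoids this cost because it already knows the digits of its threshold.

To prove Theorem 4, we place the arms at the leaves of a binary tree, with a long random shared segment before each branching. The learner must then resolve about $\log K$ parities along an unknown path. We show that each pull contributes, in expectation, to at most two of those still unresolved.

## 6 Risk and Information Theoretic Functionals

The separation in Section 5.1 does not require an unusual functional. Following Tran-Thanh and Yu, define $\mathrm{V@R}_\lambda(F)=-\inf\{x:F(x)>\lambda\}$ for $0<\lambda<1$. We measure Shannon entropy in bits.

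**Proposition 12 (Standard functionals).** *Let $G$ be the mean, $\mathrm{V@R}_\lambda$ or the entropy. Let $\kappa=2^{-h}/a$, where $a$ is any positive integer. There are finitely supported distributions $F_\theta$, $\theta\in\{0,1\}^h$, such that $G(F_\theta)-g(\theta)$ is constant, Proposition 8 holds, and Theorem 10 holds with an additional term $\kappa T$.*

*Proof.* Fix an injection $\chi:\{0,1,?\}^h\to(1,2)$. With probability $1-\kappa$, the reward is $\sigma\chi(X)$, where $X\sim P_\theta$ and $\sigma$ is an independent sign. With probability $\kappa$, it is a *special* reward, chosen as follows.

- **Mean.** The sign is fair and the special reward is the integer $g(\theta)/\kappa$. The mean is $g(\theta)$.
- **Value-at-risk.** Here $\mathbb P(\sigma=-1)=\lambda$ and the special reward is $-g(\theta)$. At that point, the distribution function jumps from $(1-\kappa)\lambda<\lambda$ to $(1-\kappa)\lambda+\kappa>\lambda$. The value-at-risk is $g(\theta)$.
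- **Entropy.** The sign is fair and the special reward is uniform on a set of $2^{g(\theta)/\kappa}$ integers reserved for $\theta$. The entropy is $H_2(\kappa)+(1-\kappa)(h+1)+g(\theta)$, where $H_2$ is the binary entropy.

An ordinary reward reveals $X$. A special reward reveals $\theta$, from which a sample of $P_\theta$ can be generated. So the tournament of Proposition 8 can still be run.

For the lower bound, treat the signs as coins of the policy. A score policy for $\{F_\theta\}$ then defines one for $\{P_\theta\}$. The two runs can be coupled to agree until a special reward is drawn, which happens with probability at most $\kappa T$. ∎

Since $\kappa$ can be arbitrarily small, the extra term is harmless. On a countable alphabet we can use all values of $h$ at once.

**Theorem 13 (Entropy on a countable alphabet).** *There is a class of finitely supported distributions on a countable alphabet, with entropies at least one bit apart, for which the following hold for all $K\ge2$ and $T\ge1$.*

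1. *Some policy has $e_r(T)\le Ce^{-cT/K}$ on every instance with a unique maximum-entropy arm.*
2. *For every score policy, the supremum of $e_r(T)$ over these instances is at least $1-1/K$.*

*Proof.* Take the union over $h\ge1$ of the entropy constructions, with $\kappa=2^{-h}$ and with disjoint alphabets for different $h$. Order the distributions first by $h$ and then by $g(\theta)$. Enlarge the reserved sets successively so that the entropy increases by at least one at every step of this order.

A single reward reveals $h$. A duel can therefore compare $h$ first and otherwise proceed as before. Proposition 8 gives the first claim.

For the second, restrict to the subclass with a given $h$, and apply Theorem 10 and the coupling above with $n=T$. The resulting bound on the success probability tends to $1/K$ as $h\to\infty$. ∎

In particular, on this class Batch Elimination is no better than guessing in the worst case, whatever entropy estimator, schedule and budget it uses.

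## 7 Conclusions

We asked whether functional bandits require functional estimation. They require only threshold tests. With tests of cost $\tau$, the optimal worst-case budget is $\Theta\big(\tau(K\log\frac1\delta+\log K\log\log\frac1d)\big)$. Ranking arms by their own scores can lose a factor of order $\log\log(1/d)$ for bounded functionals, and can fail entirely for unbounded ones. Choosing the score from pooled rewards attains the optimal worst-case budget.

Our separating classes are constructed for the purpose, and we do not claim a separation for familiar classes such as all distributions on $[0,1]$. It would be useful to characterise the classes on which scores lose only a constant factor. Pooled Elimination also needs a known lower bound on the gap, and an instance-dependent version remains to be found.

## A Appendix: Proofs

We begin with two facts that are used more than once.

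**Bisection paths.** For $a\in\{0,\dots,m\}$, let $\Pi(a)$ be the set of queries made when the answer at $k$ is "up" exactly if $k<a$. That run returns $a$, and $|\Pi(a)|\le R$. For arbitrary answers:

- if every $k\in\Pi(a)$ with $k<a$ has answer "up", the output is at least $a$;
- if every $k\in\Pi(a)$ with $k\ge a$ has answer "down", the output is at most $a$.

For the first statement, either the run never deviates from the reference run, or its first deviation is an "up" at some $k\ge a$, which forces an output above $a$. The second statement is symmetric.

**A separating threshold.** Let $G_{(2)}=\max_{i\ne i^*}G_i$ and $k^*=\lceil G_{(2)}/\eta\rceil$. Since $G_{(2)}\le1-\eta$, we have $k^*\le m-1$. Also $t_{k^*}\ge G_{(2)}$ and $t_{k^*}+\varepsilon<G_{(2)}+d\le G_{i^*}$. Therefore
$$p_{i^*}(k)\ge0.99\ \text{ for }k\le k^*,\qquad p_i(k)\le0.01\ \text{ for }k\ge k^*,\ i\ne i^*.\tag{1}$$

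**Proof of Lemma 1.** Condition on $S=S_l$, and put $p(k)=|S|^{-1}\sum_{i\in S}p_i(k)$. By (1) and $|S|\ge2$, we have $p(k)\le0.51$ for $k\ge k^*$.

Let $q$ be the $\lceil|S|/4\rceil$-th smallest value of an arm in $S$, so that $q\le G_{(2)}$. Let $k_0\le k^*$ be the least $k\ge0$ with $t_k>q-\varepsilon$. More than three quarters of the arms in $S$ have value at least $q$. Hence $p(k)\ge0.75\cdot0.99>0.74$ for $k<k_0$.

The set
$$J=\Pi(k_0)\cup\Pi(k^*)\cup\{k:q-\varepsilon<t_k<q\}$$
does not depend on the pool and has at most $N$ elements. The pooled blocks are i.i.d. By Hoeffding's inequality, with probability at least $1-2Ne^{-M/50}$ we have $|\hat p(k)-p(k)|\le0.1$ for all $k\in J$.

On this event, the two statements on bisection paths give $k_0\le k_l\le k^*$. Thus $p_{i^*}(k_l)\ge0.99$ by (1). There are now two cases.

If $t_{k_l}\ge q$, at least a quarter of the arms have value at most $t_{k_l}$, and these have $p_i(k_l)\le0.01$.

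If $t_{k_l}<q$, then $k_l\in J$. Since $k_l<m$, it was queried and answered "down", so $p(k_l)\le0.72$. By Markov's inequality, the fraction of arms with $p_i(k_l)>0.96$ is at most $0.72/0.96=3/4$. ∎

**Proof of Lemma 2.** If $i^*$ is removed, then at most $\lceil|S|/8\rceil-1<|W|/2$ arms score strictly below it. So more than half of $W$ scores at least as high as $i^*$. The expected number of such arms is at most $\alpha|W|$, and Markov's inequality applies. ∎

**Proof of Theorem 4.** Put $\rho=4^{-1/\tau}$. We prove the two terms on separate classes, and take the class that gives the larger bound.

*The first term.* Let $F_0$ be the point mass at $0$, with value $0$, and let $F_1$ be Bernoulli$(1-\rho)$, with value $1$. Checking whether a $1$ occurs in $\tau$ samples shows that this class is testable.

Run the policy on all-zero rewards, and let $N_i$ be the number of pulls of arm $i$. If arm $i$ alone has law $F_1$, the error is at least $\mathbb E[\mathbf 1\{i^+\ne i\}\rho^{N_i}]$, with the expectation taken over the all-zero run. Averaging over $i$ and using convexity gives
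$$\delta\ge\frac{K-1}{K}\,\rho^{T/(K-1)}\ge\frac12\,\rho^{T/(K-1)}.$$
Hence $T\ge c\tau K\log(1/\delta)$.

*The second term.* Let $h=\lfloor\log(1/d)\rfloor$. If $K>h$, or if $h$ is below an absolute constant, then $\log K\log\log(1/d)=O(K)$ and the first term suffices. So assume that $K\le h$ and that $h$ is large. We use the Gray functional, which is testable by Lemma 7.

*The instance.* Put $r=\lfloor\log K\rfloor$ and $w=\lfloor h/r\rfloor-1\ge h^{3/4}$. A *node* is a binary string of length less than $r$. For each node $v$, draw an independent uniform string $y_v\in\{0,1\}^w$. For each leaf $a\in\{0,1\}^r$, create an arm with law $P_z$, where
$$z=(y_\emptyset,\,a_1,\,y_{a_1},\,a_2,\,\dots,\,y_{a_1\cdots a_{r-1}},\,a_r,\,0,\dots,0).$$
The other $K-2^r$ arms have $z=0$ and hence value $0$.

Let $x_v$ be the parity of $y_v$, complemented when $v$ is the root. Let $a^*$ be the leaf reached by moving from each node $v$ to its child $x_v$. Recall that $\theta_j=z_1\oplus\dots\oplus z_j$. For $a^*$, the digit of $\theta$ at each of the $r$ branching positions is $1$. Any other leaf has the same digits as $a^*$ before the position where it leaves this path, and has digit $0$ there. Thus $a^*$ is the unique best arm, with gap at least $2^{-h}\ge d$. We call the $r$ nodes above $a^*$ the *best path*.

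*Hiding the parities.* Let $n=\lfloor\frac\tau4\log h\rfloor$, so that $\rho^n\ge h^{-1/2}$. Draw all erasure patterns in advance. For the segment $y_v$, use its $k$-th pattern at the $k$-th pull of a leaf below $v$. Every pull uses fresh patterns, so the rewards have the correct law.

Let $\mathcal E$ be the event that every $y_v$ has a coordinate erased in all of its first $n$ patterns. There are fewer than $h$ nodes, so
$$\mathbb P(\mathcal E^c)\le h(1-h^{-1/2})^w\le h\exp(-h^{1/4})\le1/8 .$$

Condition on patterns in $\mathcal E$ and on the policy's coins. In each $y_v$, select the first such erased coordinate and condition on all the other coordinates. The bits $x_v$ remain independent and uniform.

Call a node *open* once there have been $n+1$ pulls below it, and *closed* before that. When $v$ opens, add $x_v$ to the history. All observed rewards are functions of the conditioned variables and the bits of the open nodes. By induction on the number of pulls, the bits of the closed nodes are therefore independent and uniform given the history. Note also that every descendant of a closed node is closed.

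*Counting useful pulls.* Let $Z_t$ be the number of nodes on the best path that are closed just before pull $t$ and lie above the arm pulled. We claim that $\mathbb EZ_t\le2$.

Condition on the history. If the best path is entirely open, then $Z_t=0$. Otherwise its first closed node $u$ is determined by the history. If the pulled arm is not a leaf below $u$, again $Z_t=0$. If it is, then its ancestor $k$ levels below $u$ lies on the best path with probability $2^{-k}$, because this prescribes $k$ closed bits. Summing over $k\ge0$ proves the claim.

If the whole best path is open at the end, then $\sum_tZ_t=r(n+1)$. By Markov's inequality, this has probability at most $2T/(r(n+1))$. If it is not, the recommendation is correct with conditional probability at most $1/2$, since the first closed bit on the path is uniform. Consequently,
$$\frac78\le\mathbb P(i^+=i^*)\le\frac18+\frac12+\frac{T}{r(n+1)} .$$
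It follows that $T\ge r(n+1)/4\ge\tau r\log h/16$, as required. ∎

**Proof of Proposition 5.** Fix $t$, and let $\mathcal F_0=\{G\le t\}$ and $\mathcal F_1=\{G\ge t+d\}$. We may assume that both are nonempty. Put $n=\lceil8T/K\rceil$, and let $\pi$ be a finitely supported prior on $\mathcal F_0$.

Given $n$ samples from $F$, simulate the policy with $F$ in a uniformly random position and with the other arm distributions drawn independently from $\pi$. Pass if the policy recommends this position or requests an $(n+1)$-th sample from it. Every $F\in\mathcal F_1$ passes with probability at least $7/8$. If $F\sim\pi$, the position is independent of the run, so the passing probability is at most $(1+T/(n+1))/K\le5/8$.

Let $\mu$ dominate $\mathcal F$. The set of $\varphi\in L^\infty(\mu^n)$ with $0\le\varphi\le1$ and $\mathbb E_F\varphi\ge7/8$ for all $F\in\mathcal F_1$ is convex and weak-$*$ compact. The payoff $\int\mathbb E_F\varphi\,d\pi(F)$ is affine in each of $\varphi$ and $\pi$, and continuous in $\varphi$. Under these conditions, the minimax theorem (Fan, 1953) gives $\min_\varphi\sup_\pi=\sup_\pi\min_\varphi\le5/8$. So a single test in this set passes with probability at most $5/8$ on every $F\in\mathcal F_0$.

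Repeat this test $45$ times and compare the fraction of passes with $3/4$. Both errors are then at most $e^{-90/64}<1/4$. ∎

**Proof of Proposition 6.** Use the grid of Section 3.1 with $\varepsilon=d/2$. In round $l$, draw $b=\lceil3\ln(2^{l+2}R/\delta)\rceil$ fresh blocks from each remaining arm. Score an arm by the output of bisection, answering "up" at $k$ when more than half of that arm's blocks pass $\psi_k$. Remove the $\lceil|S_l|/8\rceil$ lowest arms.

Apply (1) and Hoeffding's inequality along $\Pi(k^*+1)$ and $\Pi(k^*)$. The best arm scores at least $k^*+1$ except with probability $Re^{-b/3}$. Each other arm scores at most $k^*$ except with the same probability. By Lemma 2, the best arm is lost in round $l$ with probability at most $4Re^{-b/3}\le\delta2^{-l}$. The set sizes decrease geometrically and $R=O(\log(1/d))$, which gives the budget. ∎

**Proof of Lemma 7.** Let $\phi(\theta)$ be $\theta$ in the plain case and $z(\theta)$ in the Gray case. In both cases, the first coordinate where $\phi(\theta)$ and $\phi(u)$ differ is the first coordinate where $\theta$ and $u$ differ.

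Given $t\ge0$, let $u$ be the string of largest value with $g(u)\le t$. Draw $\tau$ rewards and look for the first seen coordinate $j$ that disagrees with $\phi(u)$. Pass if there is one and $u_j=0$.

If $\theta=u$, the test never passes. Otherwise, with probability $1-\rho^\tau\ge3/4$, the first differing coordinate is seen. In that case the test passes exactly when $g(\theta)>g(u)$, that is, when $g(\theta)>t$. ∎

**Proof of Lemma 9.** Put $B=nDh$. For each $k$, take the quantiles of $s_k$ under $P^n_\theta$ at levels $1/B,\dots,(B-1)/B$. Partition the line into these points and the complementary open intervals. There are at most $2B$ cells, and each open interval has probability at most $1/B$. Let $Y$ record the cells containing $s_1,\dots,s_n$. Its entropy, in nats, is at most $n\ln(2B)$.

Let $W_j$ indicate that coordinate $j$ is unseen. The $W_j$ are independent, with $\mathbb P(W_j=1)=2^{-n}$. Let $\Delta_j$ be the total variation distance between the law of $Y$ and its law given $W_j=1$. Pinsker's inequality gives $I(W_j;Y)\ge2^{-n}\cdot2\Delta_j^2$. By the standard superadditivity of mutual information for independent variables,
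$$2^{1-n}\sum_j\Delta_j^2\le\sum_jI(W_j;Y)\le I(W_1,\dots,W_h;Y)\le n\ln(2B).$$
By the Cauchy–Schwarz inequality,
$$\frac1h\sum_j\Delta_j\le\sqrt{\frac{n2^n\ln(2B)}{2h}} .\tag{2}$$

Now take any $A\in\mathcal A$. Let $U$ be the event that some $s_k$ falls in an open cell containing one of its cut points. Then $P^n_\theta(U)\le nD/B=1/h$. The events $A\setminus U$ and $A\cup U$ are both determined by $Y$. Hence
$$P^n_{\theta,j}(A)\le P^n_{\theta,j}(A\cup U)\le P^n_\theta(A\cup U)+\Delta_j\le P^n_\theta(A)+\frac1h+\Delta_j .$$
Using $A\setminus U$ gives the corresponding lower bound. Since $A$ was arbitrary, $\|P^n_\theta-P^n_{\theta,j}\|_{\mathcal A}\le\Delta_j+1/h$. Averaging over $j$ and applying (2) completes the proof. ∎
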